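# Clipping Without Collapse: Length-Free Diversity Bounds for Exact Policy Mirror Descent with Binary Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Clipping is often blamed for the loss of diversity in reinforcement learning of language models. It distorts the update at each token, and these distortions could accumulate over long responses and long training runs. We prove that the accumulation is bounded for tabular token-level policy mirror descent with exact expectations, binary verifiable rewards and bounded step sizes. Suppose the clipping rule retains at least a fraction $\kappa$ of each advantage. Then, at every iteration $n$, every set $E$ of correct responses satisfies

$$P_0(E)^{C}\le P_n(E)\le P_0(E)^{1/C}/p_0 .$$

Here $P_0$ is the base model, $P_n$ is the trained model, $p_0$ is the base success probability, and $C=\exp(O(\kappa^{-1/2}))$. The constant is independent of response length, vocabulary size and training time. A matching construction shows that the order of $\log C$ is optimal over this class of rules. The theorem covers gradient-clipped mirror descent and multi-step PPO with mirror steps, and extends to KL-proximal PPO and GRPO with outcome advantages. For Advantage Clipped Policy Optimization with exact, unnormalized token advantages, the length-free guarantee holds for thresholds $\alpha\ge1$ and fails for every $\alpha<1$.

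## 1 Introduction

Post-training with verifiable rewards should make a model correct without destroying its range of correct solutions. In practice, entropy often falls quickly (Cui et al., 2025), and the choice of clipping rule affects how quickly (Yu et al., 2025; Park et al., 2025).

R. Huang, Liu and Chen (2026) proposed Advantage Clipped Policy Optimization (ACPO), which clips the product of the importance ratio and the advantage. They observed faster training and slower entropy decay than with PPO. They motivated ACPO through policy mirror descent (PMD) with statewise gradient clipping, and proved that this form of PMD converges in discounted MDPs. Their unregularized constant-step bound can be exponential in the number of states, which for a language model is the number of prefixes. It also does not say which correct responses survive training.

We study this last question. The difficulty is that clipping breaks a telescoping identity. Exact advantages along a response sum to its reward minus the success probability, so all correct responses receive the same total credit. Clipped advantages do not. If the value along a response repeatedly rises in small steps and falls in large ones, clipping removes part of every fall. The response can then collect credit proportional to its length.

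A tokenwise trust region does not settle the matter. Even if every ratio stays in $[1-\epsilon,1+\epsilon]$, the resulting bounds for $n$ updates on $H$ tokens are $(1\pm\epsilon)^{nH}$. We obtain bounds in which neither $n$ nor $H$ appears.

### 1.1 Our Contribution

All results concern tabular policies, exact expectations and deterministic binary rewards.

**Diversity.** For bounded step sizes and a broad class of clipping rules, we compare the trained and base models in both directions (Theorem 1). No set of correct responses loses more than a fixed power of its probability. The total KL divergence from the base model is at most $C\log(1/p_0)$, whereas any always-correct model must pay at least $\log(1/p_0)$.

**Sharpness.** Over rules that retain a fraction $\kappa$ of each advantage, the best constant is $\exp(\Theta(\kappa^{-1/2}))$ as $\kappa\to0$ (Theorems 1 and 2).

**Capping and dropping.** Capping the ratio–advantage product preserves the guarantee at every positive threshold. The ACPO objective instead drops terms above the threshold. With exact token advantages and $\alpha<1$, this can reduce a correct mode from constant probability to $e^{-\Omega(H)}$ (Theorem 3).

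## 2 Preliminaries

### 2.1 Reinforcement Learning for LLMs

Fix a prompt. Its prefixes form a finite rooted tree, and token $a$ leads from prefix $s$ to prefix $sa$. The leaves are complete responses $o$, with rewards $R(o)\in\{0,1\}$. A response is *correct* if its reward is $1$. We restrict the tree to the support of the base policy $\pi_0$.

Let $P_k$ be the response distribution of policy $\pi_k$. Define

$$V_k(s)=P_k(R=1\mid s),\qquad A_k(s,a)=V_k(sa)-V_k(s).$$

Thus $\sum_a\pi_k(a\mid s)A_k(s,a)=0$. We write $p_k=P_k(R=1)$ and assume $p_0>0$.

### 2.2 Policy Mirror Descent with Clipping

We study updates of the form

$$\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp\big(\eta_k\lambda_k(s,a)A_k(s,a)\big),\qquad 0\le\lambda_k(s,a)\le1. \tag{1}$$

Throughout, $0<\eta_k\le M$ for a fixed $M\ge1$. The *gain* $\lambda_k(s,a)$ is the fraction of the advantage that survives clipping. It may depend arbitrarily on the prefix, the token and the training history. Three families of methods have this form.

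**Gradient-clipped PMD.** The unregularized algorithm of R. Huang et al. (2026), with the maximum norm and started from $\pi_0$, uses

$$\lambda_k(s,a)=\frac{\alpha}{\max\{\alpha,\|A_k(s,\cdot)\|_\infty\}}.$$

**Several steps per rollout policy.** A clipping rule specifies the scalar $c(r,A)$ multiplying $\nabla\log\pi(a\mid s)$ in the gradient. Starting from $\pi^0=\pi_k$, take $J$ mirror steps at each prefix:

$$\pi^{j+1}(a\mid s)\propto\pi^j(a\mid s)\exp\Big(\frac{\eta_k}{J}\,\frac{c(r^j,A_k(s,a))}{r^j}\Big),\qquad r^j=\frac{\pi^j(a\mid s)}{\pi_k(a\mid s)}. \tag{2}$$

Then set $\pi_{k+1}=\pi^J$. We consider three rules, with $\epsilon_+>0$, $0<\epsilon_-<1$ and $\alpha>0$.

- *PPO* (Schulman et al., 2017) has $c=0$ when $A>0$ and $r>1+\epsilon_+$, or when $A<0$ and $r<1-\epsilon_-$. Otherwise $c=rA$.
- *ACPO* has $c=rA\,\mathbf 1\{|rA|\le\alpha\}$.
- The *capped product* has $c=\operatorname{clip}(rA,-\alpha,\alpha)$. It keeps the gradient of a clipped term, as CISPO does for clipped ratios (MiniMax, 2025).

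**KL-proximal steps with outcome advantages.** Let $\widehat A=R-b_k(s)$ for any baseline $b_k(s)\in[0,1]$. The choice $b_k(s)=p_k$ is the population GRPO baseline (Shao et al., 2024), with any normalization absorbed into $\eta_k$. At each prefix, $\pi_{k+1}$ maximizes

$$\mathbb E_{P_k}\Big[\min\big\{r\widehat A,\operatorname{clip}(r,1-\epsilon_-,1+\epsilon_+)\widehat A\big\}\,\Big|\,s\Big]-\frac1{\eta_k}\operatorname{KL}\big(\pi(\cdot\mid s)\,\|\,\pi_k(\cdot\mid s)\big), \tag{3}$$

where $r=\pi(a\mid s)/\pi_k(a\mid s)$ is the ratio of the next token.

## 3 Regular Clipping Rules

Our analysis uses two properties of an update.

**Definition.** Let $0<\kappa\le1$. A sequence of updates (1) is *$\kappa$-regular* if, for all $k,s,a$:

- **(R1)** $\lambda_k(s,a)\ge\kappa$ whenever $V_k(s)(1-V_k(s))\le\kappa$.
- **(R2)** $V_{k+1}(s)\ge\dfrac{(1+\kappa\eta_k)V_k(s)}{1+\kappa\eta_kV_k(s)}$.

Condition (R1) says that the signal is not discarded at very easy or very hard prefixes. Condition (R2) says that the odds of success grow at every prefix. At the root, it gives the length-free rate

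$$\frac{1-p_n}{p_n}\le\frac{1-p_0}{p_0}\prod_{k<n}(1+\kappa\eta_k)^{-1}.$$

**Proposition 1.** *If all gains in (1) lie in $[\kappa,1]$, the sequence is $\kappa$-regular.*

**Proposition 2.** *Let $\gamma=\min\{1,\log(1+\epsilon_+),-\log(1-\epsilon_-)\}$. For $\eta_k\le M$, the following methods have the form (1) and are $\kappa$-regular.*

| Method | $\kappa$ |
|---|---|
| Gradient-clipped PMD, maximum norm | $\min\{1,\alpha\}$ |
| Update (2), capped product | $\min\{1,\alpha e^{-M}\}$ |
| Update (2), PPO | $\max\{1/J,\ \gamma/M\}$ |
| Update (2), ACPO with $\alpha\ge1$ | $\max\{1/J,\ \min\{1,\log\alpha\}/M\}$ |
| Update (3), any baseline in $[0,1]$ | $\gamma e^{-2M}/(2M)$ |

Both propositions are proved in Appendix A.

## 4 Diversity under Clipping

We now state the main result. Its proof is in Appendix B.

**Theorem 1 (Length-free comparison with the base model).** *For each $M\ge1$ there is a constant $c_M$ with the following property. Consider any finite tree with binary rewards and any $\kappa$-regular sequence with $\eta_k\le M$. Put $C=\exp(c_M/\sqrt\kappa)$. Then, for every $n$:*

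1. *Every distribution $q$ supported on correct responses satisfies*
$$\operatorname{KL}(q\|P_n)\le C\operatorname{KL}(q\|P_0).$$
2. *Every distribution $q$ on responses satisfies*
$$\operatorname{KL}(q\|P_0)\le C\big[\operatorname{KL}(q\|P_n)+\log(p_n/p_0)\big].$$

**Corollary 1.** *Under the same assumptions,*

$$P_n(E)\ge P_0(E)^C\quad\text{for every set $E$ of correct responses}, \tag{4}$$

$$P_n(E)\le P_0(E)^{1/C}/p_0\quad\text{for every set $E$ of responses}, \tag{5}$$

$$\operatorname{KL}(P_n\|P_0)\le C\log(1/p_0). \tag{6}$$

*Proof.* If $q$ is supported on $E$, then $\operatorname{KL}(q\|P)\ge\log(1/P(E))$, with equality for $q=P(\cdot\mid E)$. Apply part 1 to $P_0(\cdot\mid E)$, and part 2 to $P_n(\cdot\mid E)$ and to $P_n$. ∎

**Remark 1.** Take $E$ to be the correct responses that use a given solution strategy. By (4), the strategy keeps a probability bounded below in terms of its base probability, however long training continues. By (5), training cannot make a behavior likely if its base probability is far below $p_0^C$.

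**Remark 2.** Suppose the surprisal $-\log P_0(o)$ is sub-Gaussian under $P_0$ with variance proxy $\sigma^2$. Put $K=C\log(1/p_0)$. The entropy of $P_n$ equals $\mathbb E_{P_n}[-\log P_0]-\operatorname{KL}(P_n\|P_0)$. By (6) and the Donsker–Varadhan inequality, it differs from the entropy of $P_0$ by at most $\sigma\sqrt{2K}+K$. For fixed $K$ and $\sigma=O(\sqrt H)$, this is $O(H^{-1/2})$ per token, uniformly over training.

The proof of Theorem 1 weights each token's contribution to the KL divergence by a function of the values before and after that token. These weights decrease as training raises the values. The decrease pays for the distortion caused by clipping, and the remaining terms telescope along the response.

The constant is large, but its order cannot be improved.

**Theorem 2 (Sharpness).** *There is an absolute $c>0$ such that the following holds for all sufficiently small $\kappa$. There are two instances, each with at most three tokens per prefix, $p_0\ge1/2$, $\eta_k=1$, gains in $[\kappa,1]$ and a set $E$ of correct responses. At $n=\lfloor1/\kappa\rfloor$:*

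1. *The first has $P_0(E)\ge1/6$ and $P_n(E)\le\exp(-e^{c/\sqrt\kappa})$.*
2. *The second has $P_0(E)\le\exp(-e^{c/\sqrt\kappa})$ and $P_n(E)\ge1/6$.*

*Hence each of (4), (5) and (6) requires $C\ge\exp(\Omega(\kappa^{-1/2}))$ over this class.*

Theorem 2 chooses the gains adversarially. A particular rule in Proposition 2 may admit a smaller constant.

Finally, we show that the restriction $\alpha\ge1$ for ACPO is necessary.

**Theorem 3 (Dropping large advantages can cause collapse).** *Fix $\alpha\in(0,1)$, a constant step $\eta\in(0,1]$ and $J\ge1$. Run (2) with the ACPO rule. For every $H\ge1$ there are a binary tree of depth $H+1$, a base policy, a set $E$ of correct responses and an iteration $n\ge H$ such that*

$$P_0(E)\ge\frac{\min\{\alpha,1-\alpha\}}{200},\qquad P_n(E)\le e^{1-H/8},\qquad p_n\le\frac18.$$

Thus neither a length-free diversity bound nor a length-free convergence rate holds in this regime. The capped product has both at the same threshold. Theorem 3 concerns exact, unnormalized token advantages, so it does not conflict with the experiments of R. Huang et al. (2026), which use estimated advantages and $\alpha\in\{2,3\}$. Theorems 2 and 3 are proved in Appendix C.

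## 5 Related Work

**Mirror Descent and Implicit Bias.** Agarwal et al. (2021) and Lan (2023) established convergence rates for natural policy gradient and PMD. Li, Liu and Wei (2025) proved policy convergence for nonlinear transformations of the advantage.

The closest predecessor of Theorem 1 that we know is Hu, Ji and Telgarsky (2022). They retain the KL term in the mirror descent analysis and show that unclipped iterates stay near the maximum-entropy optimal policy. Their bound depends on the effective horizon, and they also treat sampling error. We use the same idea of tracking a KL comparator. In our more special setting, we allow adaptive clipping, remove the horizon, and obtain both directions of comparison.

Mroueh (2025) proved success amplification for a response-level model of GRPO. A. Huang et al. (2026) proved coverage-based guarantees for response-level approximate PMD, including a clipped variant with sampling and function approximation. Their coverage measures the total probability of optimal responses. Our bounds control every subset of them under token-level updates.

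**Clipping and Diversity.** Yue et al. (2025) and Wu et al. (2025) ask whether reinforcement learning can move beyond the base model. Inequality (5) gives a quantitative limit in our setting. Park et al. (2025) and Petrenko et al. (2026) analyze how clipping changes entropy in one update. Bai et al. (2026, Lemma C.5) observe that a tokenwise constraint alone gives a length-free uniform response-ratio bound only when its radius is $O(1/H)$.

**Techniques.** Inequalities (4) and (5) resemble the $A_\infty$ comparability of measures (Coifman and Fefferman, 1974), whose connection to exponential martingales is classical (Kazamaki, 1994). Our proof follows the Bellman-function approach to martingale inequalities (Burkholder, 1984), but uses no results from that theory.

## 6 Conclusion

For exact token-level mirror descent with binary rewards and bounded steps, regular clipping distorts the base model by an amount independent of response length and training time. The optimal constant is $\exp(\Theta(\kappa^{-1/2}))$. Dropping large advantages can destroy this property, while capping them preserves it. The results do not cover sampling noise, shared parameters or Euclidean and adaptive optimizers, each of which may cause further loss of diversity in practice.

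# Appendix

## A Proofs of Propositions 1 and 2

Fix $k$ and a prefix $s$. Write $\eta=\eta_k$, $v=V_k(s)$, $Q=V_k(sa)$, $A=Q-v$ and $r=\pi_{k+1}(a\mid s)/\pi_k(a\mid s)$. Expectations are over $a\sim\pi_k(\cdot\mid s)$.

Put $\beta=\kappa\eta$ and $\phi(v)=(1+\beta)v/(1+\beta v)$. Condition (R2) reads $V_{k+1}\ge\phi(V_k)$, and it holds at the leaves. We have

$$\phi(Q)-\phi(v)=\frac{(1+\beta)A}{(1+\beta Q)(1+\beta v)}.$$

Backward induction therefore proves (R2) once we show, at every prefix, that

$$\mathbb E\Big[rA\,\frac{1+\beta v}{1+\beta Q}\Big]\ge0. \tag{7}$$

**Proof of Proposition 1.** Condition (R1) is immediate. The function $z\mapsto\log(1+\beta z)$ is $\beta$-Lipschitz on $[0,1]$, and $\eta\lambda\ge\beta$. So $e^{\eta\lambda A}(1+\beta v)/(1+\beta Q)$ is at least $1$ when $A>0$ and at most $1$ when $A<0$. Its product with $A$ is at least $A$. Since $\mathbb EA=0$, this gives (7). ∎

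**Proof of Proposition 2.** For gradient-clipped PMD, use $|A|\le1$ and Proposition 1.

In (2), each rule satisfies $c(r^j,A)/r^j=\lambda^jA$ with $\lambda^j\in[0,1]$. The gain in (1) is the average of the $\lambda^j$. The advantages at a prefix lie in an interval of length $1$ containing zero, so $|\log r^j|\le j\eta/J$.

For the capped product, this gives $\lambda^j\ge\min\{1,\alpha e^{-M}\}$. For PPO, $\lambda^j=1$ whenever $j\le\gamma J/M$. At least $\max\{1,\gamma J/M\}$ of the indices $0,\dots,J-1$ satisfy this. For ACPO with $\alpha\ge1$, replace $\gamma$ by $\min\{1,\log\alpha\}$. Proposition 1 applies in each case.

It remains to treat (3). Given the next token, the expected clipped term is the concave function

$$f_Q(r)=Q(1-b)\min\{r,1+\epsilon_+\}-(1-Q)b\max\{r,1-\epsilon_-\}.$$

The optimality condition is $\log r+z\in\eta\,\partial f_Q(r)$, where the multiplier $z$ is common to all tokens. Define

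$$U_+=-\eta(1-Q)b-z,\qquad U=\eta(Q-b)-z,\qquad U_-=\eta Q(1-b)-z.$$

Then $U_+\le U\le U_-$, and the solution is

$$\log r=F(Q):=\operatorname{clip}\Big(\operatorname{clip}\big(U,\log(1-\epsilon_-),\log(1+\epsilon_+)\big),\,U_+,\,U_-\Big).$$

The function $F$ is nondecreasing and $\eta$-Lipschitz on $[0,1]$. So the update has the form (1) with $\lambda=(F(Q)-F(v))/(\eta A)$, taking $\lambda=1$ when $A=0$. Also, $F$ has slope $\eta$ wherever $|F|<\gamma$. Consequently, if $|F(Q')|\le\gamma/2$, then

$$|F(Q)-F(Q')|\ge\min\{\eta|Q-Q'|,\gamma/2\}\ge\frac{\gamma\eta}{2M}|Q-Q'|. \tag{8}$$

Since $A_+\le Q(1-v)$, we have $\mathbb EA_+=\mathbb EA_-\le v(1-v)$. The identity $-F(v)=\log\mathbb Ee^{\eta\lambda A}$ gives

$$-\eta\,\mathbb EA_-\le-F(v)\le\eta e^M\,\mathbb EA_+ .$$

If $v(1-v)\le\kappa=\gamma e^{-2M}/(2M)$, then $|F(v)|\le\gamma/2$. Now (8) gives $\lambda\ge\kappa$, which proves (R1).

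Since $\mathbb Ee^{F(Q)}=1$, the function $F$ has a zero $Q'\in[0,1]$, and hence $|F|\le M$. By (8),

$$\mathbb E[rA]=\mathbb E[(r-1)(Q-Q')]\ge e^{-M}\frac{\gamma\eta}{2M}\mathbb E(Q-Q')^2\ge\beta e^M\,\mathbb EA^2.$$

The left side of (7) equals $\mathbb E[rA]-\beta\,\mathbb E[rA^2/(1+\beta Q)]$. It is nonnegative because $r\le e^M$. ∎

## B Proof of Theorem 1

### B.1 Notation

Set $B=2e^M$ and $c_0=1/(16B^2)$. Define

$$g(x)=e^x-1-x,\qquad h(v)=\arcsin\sqrt v,\qquad\omega(v)=\sqrt{v(1-v)}.$$

Below, $v\in[0,1]$ represents the value of a prefix, $u\in[0,1]$ the value of a child, and $A=u-v$. Call $(v,u,\ell,\zeta)$ *admissible* if

$$0\le\ell\le B,\qquad \ell\ge\kappa/B\ \text{ when }\omega(v)^2\le\kappa,\qquad|\zeta|\le B|A|,\qquad\zeta\le1-1/B.$$

For $\Gamma>0$, define

$$w_\Gamma(v)=e^{-\Gamma h(v)},\qquad\theta_\Gamma(v,u)=c_0\exp\Big(-\frac\Gamma4\big[3h(v)+h(\min\{u,v\})\big]-h(u)\Big),$$

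$$\Omega_\Gamma(v,u)=\omega(v)+\omega(u)\,\mathbf 1\{u<v\ \text{or}\ \Gamma h(v)\le1\}.$$

### B.2 Useful lemmas

**Lemma B.1 (One-token inequality).** *There is $K_1\ge1$, depending only on $M$, such that if $\kappa\Gamma^2\ge K_1$, then every admissible tuple and every $x\in\mathbb R$ satisfy*

$$\theta_\Gamma\,\ell A(e^x-1+\zeta)\le Aw_\Gamma(v)e^x-\int_v^uw_\Gamma+\frac{K_1\Omega_\Gamma}{\Gamma}\,\theta_\Gamma\,g(x).$$

*Proof.* We take $K_1$ sufficiently large in terms of $M$. Since $\kappa\le1$, this also makes $\Gamma$ large. The case $A=0$ is trivial. Otherwise, drop the subscripts and put

$$\Delta=|h(u)-h(v)|,\qquad D=\frac{\Gamma\Delta}4,\qquad\mu=\frac D{1+D},\qquad y=e^x-1,$$

$$m=\frac1{Aw(v)}\int_v^uw,\qquad\xi=\frac\theta{w(v)},\qquad N=\frac{K_1\xi\Omega}\Gamma.$$

Let $L=1$ if $A>0$ and $L=e^D$ if $A<0$. Then $c_0L/5\le\xi\le c_0L$, and $\xi\ell\le L/16$. Since $w$ decreases, $A(1-m)=|A||m-1|$. After division by $w(v)$, the claim is

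$$\xi\ell A(y+\zeta)\le Ay+|A||m-1|+Ng(x). \tag{9}$$

*A lower bound on $|m-1|$.* The function $f(t)=\omega(v+tA)^2$ is concave and nonnegative on $[0,1]$, so $f(t)/(1-t)$ is nondecreasing. The speed of $t\mapsto h(v+tA)$ is proportional to $f(t)^{-1/2}$. It therefore equals $(1-t)^{-1/2}$ times a nonincreasing function. Hence at least a fraction $1-2^{-1/2}>1/4$ of the distance $\Delta$ is covered by $t=1/2$.

It follows that $m\le(1+e^{-D})/2$ when $A>0$, and $m\ge(1+e^D)/2$ when $A<0$. In both cases,

$$|m-1|\ge L(1-e^{-D})/2\ge L\mu/2.$$

Also $|A|\le\min\{1,\Delta\}\le2\mu$, so

$$\xi\ell|A\zeta|\le c_0LB^2A^2\le|A||m-1|/4.$$

Thus a sufficient condition for (9) is

$$(\xi\ell-1)Ay\le\tfrac34|A||m-1|+Ng(x). \tag{10}$$

*The case $Ay\ge0$.* If $A>0$, the left side of (10) is nonpositive. If $A<0$, then $|y|<1$ and $\xi\ell-1\le(L-1)/4\le|m-1|/2$. So (10) holds.

*The case $Ay<0$.* The left side of (10) is now $(1-\xi\ell)|A||y|$. The elementary bound

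$$g(x)=y-\log(1+y)\ge\frac{y^2}{2(1+|y|)}$$

implies $|y|\le3\mu/8+8g(x)/\mu$. Therefore (10) holds whenever

$$N\ge8|A|/\mu. \tag{11}$$

For $\Delta\le\pi/4$, the identity $|A|=(\omega(v)+\omega(u))\tan\Delta$ and the bound $\tan\Delta\le2\Delta$ give

$$|A|/\mu\le8(1+D)\big(\omega(v)+\omega(u)\big)/\Gamma. \tag{12}$$

There are four subcases.

(a) *$A<0$ and $\Delta\le\pi/4$.* Here $\Omega=\omega(v)+\omega(u)$ and $1+D\le L$. So (12) implies (11).

(b) *$A<0$ and $\Delta>\pi/4$.* Here $\mu\ge1/2$ and $\xi\ge c_0e^{\pi\Gamma/16}/5\ge16B\Gamma^2$. If $\omega(v)\ge1/\Gamma$, then $N\ge16$ and (11) holds. Otherwise $\omega(v)^2\le\kappa$, so $\xi\ell\ge16\kappa\Gamma^2\ge1$ and (10) holds.

(c) *$A>0$ and $D\le1$.* Here $\Delta\le4/\Gamma\le\pi/4$. If $\Gamma h(v)>1$, then $h(v)\le h(u)\le5h(v)$. Since $\omega=\sin h\cos h$, this gives $\omega(u)\le5\omega(v)$. If $\Gamma h(v)\le1$, then $\Omega$ includes $\omega(u)$. Either way, $\omega(v)+\omega(u)\le6\Omega$, and (12) implies (11).

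(d) *$A>0$ and $D>1$.* If $|y|\le3/16$, then (10) holds because $|m-1|\ge1/4$. Otherwise $g(x)\ge1/70$, and we prove (9) directly. Its right side is $A(e^x-m)+Ng(x)$. Since $\zeta\le1-1/B$ and $\xi\ell\le1$, its left side is at most $Ae^x-\xi\ell A/B$. It suffices to show

$$Am\le\xi\ell A/B+N/70. \tag{13}$$

A change of variables gives

$$Am=\int_0^\Delta e^{-\Gamma z}\sin(2h(v)+2z)\,dz\le\frac{2\omega(v)}\Gamma+\frac2{\Gamma^2}.$$

If $\Omega\ge1/(4\Gamma)$, this is at most $10\Omega/\Gamma\le N/70$.

Suppose instead that $\Omega<1/(4\Gamma)$. We use $\omega\ge\frac12\min\{h,\pi/2-h\}$. Since $\pi/2-h(v)\ge\Delta>4/\Gamma$, we must have $h(v)<1/(2\Gamma)$. Then $\Omega$ includes $\omega(u)$. Since $h(u)>4/\Gamma$, we must also have $h(u)>\pi/2-1/(2\Gamma)$. Hence $A\ge1/2$, and $\omega(v)^2\le\kappa$ gives $\ell\ge\kappa/B$. Therefore

$$Am\le\frac3{\Gamma^2}\le\frac{3\kappa}{K_1}\le\frac{c_0\kappa}{10B^2}\le\frac{\xi\ell A}B,$$

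which proves (13). ∎

We next combine two scales. The second scale pays for the extra error term at very hard prefixes. Put

$$\Lambda=\frac{16BK_1}{\sqrt\kappa},\qquad W=w_\Lambda+e^{2\Lambda}w_{\Lambda^2},\qquad\Theta=\theta_\Lambda+e^{2\Lambda}\theta_{\Lambda^2},$$

$$\varrho(v,u)=\frac\Lambda8\big[3\omega(v)+\omega(\min\{u,v\})\big]+\frac{\omega(u)}2,\qquad\tau=\frac{8K_1\varrho}{\Lambda^2}.$$

The function $\Theta$ decreases in both arguments. Since $\varrho\le\Lambda$, we have $M\tau\le1/2$. Moreover,

$$\Theta\ge\Theta_-:=c_0e^{-(\Lambda+1)\pi/2},\qquad \Theta,\,W\le\Theta_+:=2e^{2\Lambda}. \tag{14}$$

**Lemma B.2 (Two scales).** *Every admissible tuple and every $x$ satisfy*

$$\Theta\big[\ell A(e^x-1+\zeta)-\tau g(x)\big]\le AW(v)e^x-\int_v^uW.$$

*Proof.* Add Lemma B.1 for $\Gamma=\Lambda$ to $e^{2\Lambda}$ times Lemma B.1 for $\Gamma=\Lambda^2$. The error terms obey

$$\Omega_{\Lambda^2}\le2\varrho,\qquad\frac{\Omega_\Lambda}\Lambda\le\frac{8\varrho}{\Lambda^2}+\frac{\omega(u)}\Lambda\mathbf 1\{u\ge v,\ \Lambda h(v)\le1\}.$$

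When the indicator equals $1$, we have $e^{2\Lambda}\theta_{\Lambda^2}\ge e^\Lambda\theta_\Lambda\ge\Lambda\theta_\Lambda$. In that case,

$$\theta_\Lambda\,\omega(u)/\Lambda\le2\varrho\,e^{2\Lambda}\theta_{\Lambda^2}/\Lambda^2.$$

The total error is therefore at most

$$K_1g(x)\,\varrho\,\big(8\theta_\Lambda+4e^{2\Lambda}\theta_{\Lambda^2}\big)/\Lambda^2\le\tau\Theta g(x).\qquad∎$$

Let $\sigma_t(v)=e^tv/(1+(e^t-1)v)$ be the map that adds $t$ to the log-odds of $v$.

**Lemma B.3 (Decay of the weights).** *For $0<\eta\le M$ and $t=\log(1+\kappa\eta)$,*

$$\Theta(\sigma_tv,\sigma_tu)\le(1-\eta\tau)\Theta(v,u),\qquad\Theta(\sigma_{-t}v,\sigma_{-t}u)\ge(1+\eta\tau)\Theta(v,u),$$

*where $\tau=\tau(v,u)$.*

*Proof.* The flow $\sigma$ preserves order. Along it, $h$ has derivative $\omega/2$, so $\log\Theta$ decreases at rate at least $\varrho$. Also, $\omega$ changes by a factor of at most $e^{|z|/2}$ in time $z$.

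Since $\kappa\eta/B\le t\le M$, the magnitude of the change in $\log\Theta$ over time $t$, in either direction, is at least $\kappa\eta\varrho(v,u)/B^2\ge2\eta\tau$. Finally, $e^{-2z}\le1-z$ and $e^{2z}\ge1+z$ for $0\le z\le1/2$. ∎

### B.3 Proof of the theorem

**One token and one update.** Fix $(s,a)$. Write $v_k=V_k(s)$, $u_k=V_k(sa)$ and $\delta_k=\eta_k\lambda_k(s,a)A_k$, where $A_k=u_k-v_k$. Let $(x_k)$ be any real sequence with $x_{k+1}=x_k+\delta_k$. Define

$$\ell_k=\lambda_k(s,a)\frac{e^{\delta_k}-1}{\delta_k},\qquad\zeta_k=1-\frac{\delta_k}{e^{\delta_k}-1},$$

extended continuously at $\delta_k=0$. Then

$$g(x_{k+1})-g(x_k)=\eta_k\ell_kA_k(e^{x_k}-1)+g(\delta_k)=\eta_k\ell_kA_k(e^{x_k}-1+\zeta_k). \tag{15}$$

We have $e^{-M}\lambda_k\le\ell_k\le e^M$ and $\zeta_k\le1-e^{-M}$. The bound $0\le g(\delta)\le\delta(e^\delta-1)$ gives $|\zeta_k|\le|\delta_k|$. By (R1), the tuple $(v_k,u_k,c\ell_k,\zeta_k)$ is admissible for every $c\in[1/2,2]$. So is $(1-v_k,1-u_k,c\ell_k,0)$.

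Put $\Theta_k=\Theta(v_k,u_k)$ and $\tau_k=\tau(v_k,u_k)$. Condition (R2), applied at $s$ and $sa$, and Lemma B.3 give $\Theta_{k+1}\le(1-\eta_k\tau_k)\Theta_k$. Combine this with $g\ge0$, identity (15) and Lemma B.2 with $\ell=(1-\eta_k\tau_k)\ell_k$. We obtain

$$\Theta_{k+1}g(x_{k+1})-\Theta_kg(x_k)\le\eta_k\Big[A_kW(v_k)e^{x_k}-\int_{v_k}^{u_k}W\Big]. \tag{16}$$

For the reverse direction, evaluate $\Theta$ and $\tau$ at $(1-v_k,1-u_k)$ and call the results $\overline\Theta_k$ and $\overline\tau_k$. Since $1-\sigma_t(v)=\sigma_{-t}(1-v)$, we have $\overline\Theta_{k+1}\ge(1+\eta_k\overline\tau_k)\overline\Theta_k$. Drop the nonnegative term $g(\delta_k)$ from (15), and apply Lemma B.2 with $\ell=(1+\eta_k\overline\tau_k)\ell_k$ and $\zeta=0$. This gives

$$\overline\Theta_kg(x_k)-\overline\Theta_{k+1}g(x_{k+1})\le\eta_k\Big[-A_kW(1-v_k)e^{x_k}-\int_{1-v_k}^{1-u_k}W\Big]. \tag{17}$$

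**One prefix.** Let $q(s)$ be the probability that a response drawn from $q$ passes through $s$. Fix an internal prefix with $q(s)>0$, and write $q_a=q(a\mid s)$. For a constant $Z_0>0$, define unnormalized weights

$$z_k(a)=Z_0\,\pi_0(a\mid s)\exp\Big(\sum_{j<k}\delta_j(s,a)\Big)=Z_k\,\pi_k(a\mid s).$$

Take $x_k(a)=\log(z_k(a)/q_a)$. Tokens with $q_a=0$ are handled by multiplying (16) and (17) by $q_a$ and letting $q_a\downarrow0$. Then

$$\sum_aq_ag(x_k(a))=\operatorname{KL}_k(s)+g(\log Z_k),\qquad\sum_aq_ae^{x_k(a)}A_k(s,a)=0, \tag{18}$$

where $\operatorname{KL}_k(s)=\operatorname{KL}(q(\cdot\mid s)\|\pi_k(\cdot\mid s))$.

**Part 1.** Choose $Z_0=1$ and put $\Psi(v)=\int_v^1W$. Multiply (16) by $q_a$, and sum over $a$ and $k<n$. By (14) and (18),

$$\Theta_-\operatorname{KL}_n(s)-\Theta_+\operatorname{KL}_0(s)\le\sum_{k<n}\eta_k\sum_aq_a\big[\Psi(V_k(sa))-\Psi(V_k(s))\big].$$

Multiply by $q(s)$ and sum over internal prefixes. The chain rule for KL applies on the left, and the right side telescopes along responses:

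$$\Theta_-\operatorname{KL}(q\|P_n)-\Theta_+\operatorname{KL}(q\|P_0)\le\sum_{k<n}\eta_k\big[\mathbb E_q\Psi(R)-\Psi(p_k)\big].$$

If $q$ is supported on correct responses, then $\mathbb E_q\Psi(R)=0$, so the right side is nonpositive.

**Part 2.** At each prefix, choose $Z_0$ so that $Z_n=1$. Put $\Phi(v)=\int_0^vW$. The same summation applied to (17) gives

$$\Theta_-\operatorname{KL}(q\|P_0)-\Theta_+\operatorname{KL}(q\|P_n)\le\sum_{k<n}\eta_k\big[\Phi(1-p_k)-\mathbb E_q\Phi(1-R)\big]\le\Theta_+\sum_{k<n}\eta_k(1-p_k).$$

By (R2) at the root,

$$\log\frac{p_{k+1}}{p_k}\ge\log\frac{1+\kappa\eta_k}{1+\kappa\eta_kp_k}\ge\frac{\kappa\eta_k(1-p_k)}{1+M}.$$

Hence $\sum_{k<n}\eta_k(1-p_k)\le(1+M)\kappa^{-1}\log(p_n/p_0)$.

Both parts therefore hold with the constant $(1+M)\Theta_+/(\kappa\Theta_-)$. By (14), this is at most $\exp(c_M/\sqrt\kappa)$ for some $c_M$ depending only on $M$. ∎

## C Proofs of Theorems 2 and 3

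### C.1 Proof of Theorem 2

Assume $\kappa\le1/50$. Put $\delta=\sqrt\kappa$ and $n=\lfloor1/\kappa\rfloor$.

**The tree.** Take a chain of $H$ prefixes ending in a correct leaf. Each chain prefix has a token that continues along the chain and two exit tokens. Their initial probabilities are proportional to $1,\varepsilon,\varepsilon$.

Exit $i$ leads to a prefix with one correct and one incorrect leaf. Let $f_i$ be its value. Initially, $f_1$ and $f_2$ have log-odds $\delta$ and $0$, so $p_0\ge1/2$. If both tokens inside an exit receive gain $\lambda$, its log-odds increase by exactly $\lambda$.

**The limiting dynamics.** First consider an infinite chain with identical policies at all positions. The continuing token has advantage zero. With token weights $1,z_1,z_2$, the chain value and the update are

$$v=\frac{z_1f_1+z_2f_2}{z_1+z_2},\qquad z_i\leftarrow z_i\,e^{\lambda_i(f_i-v)}.$$

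Call the exit with the larger value the *leader*, and let $\rho$ be its weight divided by the other exit's weight. Use gain $\kappa$ inside both exits, with one exception: when $\rho\ge2$, use $\kappa+2\delta\le1$ inside the trailing exit. The exits then swap roles after that update. Their log-odds always differ by $\delta$.

For any $\lambda_1,\lambda_2\in[\kappa,1]$, an update multiplies $\rho$ by a factor in $[1,e^{\delta/4}]$, and a swap then inverts it. Starting from $\rho=1$, we therefore always have $\rho\in[1/3,3]$. Between swaps, $\rho$ must rise from at most $1/2$ to at least $2$, which takes at least $5/\delta$ steps.

Through iteration $n$, the log-odds of both exits are thus nonnegative and at most

$$\delta+n\kappa+2\delta(1+n\delta/5)\le3.$$

Hence $\delta/25\le|f_1-f_2|\le\delta/4$. The two exit tokens have advantages of opposite signs, with magnitudes in $[\delta/100,\delta/4]$.

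Consider two schedules for the exit tokens.

- *Schedule 1* gives the leader gain $1$ and the other exit gain $\kappa$. Each update increases $\log(z_1z_2)$ by at least $\delta/100-\kappa\delta/4\ge\delta/200$.
- *Schedule 2* exchanges these gains. Each update decreases $\log(z_1z_2)$ by at least $\delta/200$.

Let $S_k=z_1+z_2$ at iteration $k$. We have $2\sqrt{z_1z_2}\le S_k\le3\sqrt{z_1z_2}$ and $n\ge1/(2\delta^2)$. With $X=\frac23e^{1/(800\delta)}$, Schedule 1 gives $S_n/S_0\ge X$ and Schedule 2 gives $S_0/S_n\ge X$. These ratios and all the gains are independent of $\varepsilon$.

**Finite chains.** Use these fixed gain sequences at every position of the finite chain, and give the continuing token gain $1$. For each fixed position and $k\le n$, the policy converges to the limiting one as $H\to\infty$.

This follows by induction on $k$. If the policies at iteration $k$ converge at every fixed position, their values converge too, because the limiting exit probability is positive. The advantages and the next policies then converge.

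Let $E$ be the correct responses that take no exit in the first $T$ positions. As $H\to\infty$,

$$P_k(E)\to(1+S_k)^{-T}v_k,\qquad 1/2\le v_k\le1.$$

For Schedule 1, take $T=\lceil1/S_0\rceil$. As $\varepsilon\to0$, the survival factor $(1+S_k)^{-T}$ tends to $e^{-1}$ at $k=0$ and to $e^{-S_n/S_0}$ at $k=n$. Choose $\varepsilon$ small and then $H$ large. We obtain $P_0(E)\ge1/6$ and $P_n(E)\le2e^{-X}$.

For Schedule 2, take $T=\lceil1/S_n\rceil$. The same argument gives $P_n(E)\ge1/6$ and $P_0(E)\le2e^{-X}$. This proves both claims for small $\kappa$.

Substitution in (4) and (5) forces $C=\Omega(X)$. In the second instance, data processing gives $\operatorname{KL}(P_n\|P_0)\ge(X-\log2)/6-\log2$, so (6) also forces $C=\Omega(X)$. ∎

### C.2 Proof of Theorem 3

Put $\nu=\min\{\alpha,1-\alpha\}/8$ and $n=\lfloor H/(4\eta\nu)\rfloor\ge H$.

The root chooses between two chains with equal probability. Each chain has $H$ positions. At each position, a *solve* token leads to a correct leaf and a *continue* token moves on. Continuing $H$ times leads to an incorrect leaf. The initial solve probability at each position is $\nu/(8H)$ in chain 1 and $\nu/H$ in chain 2.

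We claim that, through iteration $n$, each solve probability stays between its initial value and twice that value. Suppose this holds up to some iteration $k<n$. Then every internal value is at most $2\nu$. A solve token has advantage at least $1-2\nu>\alpha$, and a continue token has advantage in $[-2\nu/H,0]$.

During the inner steps, the continue token's weight can only decrease. So the solve token's ratio stays at least $1$, and ACPO drops it at every inner step. Its log-odds increase by an amount in $[0,2\eta\nu/H]$ per iteration. The total increase through iteration $k+1\le n$ is at most $1/2<\log2$. This proves the claim, and also gives $p_n\le2\nu\le1/8$.

Throughout this period, chain 1 has value at most $\nu/4$ and chain 2 has value at least $1-e^{-\nu}\ge3\nu/4$. At the root, $|A|\le2\nu$ and all inner ratios are at most $e^{2\nu}\le2$. Thus $|rA|\le4\nu\le\alpha$, and neither root token is dropped.

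The log-odds of choosing chain 2 therefore increase by at least $\eta\nu/2$ per iteration, reaching at least $H/8-1$ at iteration $n$. Let $E$ be the correct responses in chain 1. Then $P_n(E)\le e^{1-H/8}$, while

$$P_0(E)\ge\tfrac12\big(1-e^{-\nu/8}\big)\ge\frac{3\nu}{64}\ge\frac{\min\{\alpha,1-\alpha\}}{200}.\qquad∎$$
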